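# Logarithmic Deadline Limits for Damped and Relay Formation Policies Under Saturation and FDI Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies the shortest formation deadline of saturated double integrators that apply memoryless, time-invariant feedback of their local coordination errors. The input bound is $\bar u$, the false-data-injection (FDI) bound is $\bar w<\bar u$, and the initial errors lie in a fixed box. Two classes of policies are considered. The first consists of continuous policies that are restoring and monotonically damped in a fixed neighborhood of the origin, with $\bar w>\bar u/3$. The second consists of relays with a monotone switching curve, with any $\bar w>0$. For each class, the optimal deadline for accuracy $\varepsilon$ on a directed tree of depth $\ell$ is $\Theta(1+\ln\min\{\ell,1/\varepsilon\})$ times that of a single follower. The lower bound allows arbitrarily large gains and a different policy for every follower. The upper bound is explicit and holds on every leader-rooted digraph, with the depth replaced by a mean hitting time. Under any positive attack bound, a fixed terminal sliding-mode relay on a chain of $N$ followers needs time $\Omega(N)$ and admits position errors $\Omega(N^2)$. Without attacks, the lower bound for relays holds up to a doubly logarithmic factor.

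## I. Introduction

Predefined-time formation control lets the designer choose the deadline before the gains. Vu and Doan [1], extending [2], [3], pursue this aim for saturated followers under FDI attacks. Each follower learns a critic and applies a bounded function of the critic's gradient at its own coordination error. The deadline is met up to a residual set whose radius depends on the gains. They leave open the smallest deadline that is achievable under hard input limits.

One limit is elementary. A double integrator with spare authority $\bar u-\bar w$ needs time of order $\sqrt{R/(\bar u-\bar w)}$ to remove an error $R$. This limit is the same for every network. The question here is whether a fixed map from the local coordination error to the input, which is what a converged critic provides, can attain it.

Finite-time tracking on digraphs with bounded inputs is known to be possible [4], [5]. Known negative results depend on linearity, sampling, or gain bounds. Linear strings amplify disturbances [6], [7]. A uniform convergence rate needs large inputs when small spacing errors add up to large absolute errors [8], whereas the absolute initial errors here are bounded.

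The closest lower bounds are [9] and [10]. Farnam and Sarlette [9] prove string instability for identical nonlinear controllers with a fixed sampling period. Their disturbance acts before information can cross the chain, and they note that the result breaks down as the period vanishes. Abdel Aal *et al.* [10] show that accuracy $\varepsilon$ takes time of order at least $\ln(1/\varepsilon)$ when the closed loop has a bounded gain envelope. Neither result limits continuous-time feedback of unrestricted gain.

This paper borrows the race against information from [9], but derives the information delay from saturation. A follower that converges quickly at some small scale tolerates a closing speed that is large relative to its gap. It therefore ignores the braking of its predecessor for a definite time. The attacker keeps reopening small gaps ahead of the braking front, so these delays add up while the tail accelerates away. Hence either some follower is slow over many scales, or the whole chain is slow.

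The paper makes three contributions. *First*, it proves a logarithmic lower bound on directed chains, for damped policies when $\bar w>\bar u/3$ and for relay policies when $\bar w>0$ (Theorem 1). *Second*, it constructs policies in both classes with a logarithmic deadline on every leader-rooted digraph (Theorem 2). The two bounds match on directed trees (Corollary 2). I know of no earlier settling bound that is logarithmic in the network size under a fixed input limit. *Third*, it shows that fixed terminal sliding-mode relays scale at least linearly under attack (Corollary 1), and that a nearly logarithmic barrier for relays remains without attack (Proposition 1).

**Notation:** $\|\cdot\|$ denotes the maximum norm or its induced matrix norm, and $\mathbf 1$ is the all-ones vector. Write $x_+=\max\{x,0\}$ and $\lceil x\rfloor^{1/2}=|x|^{1/2}\operatorname{sgn}x$, the latter componentwise on vectors. The set-valued sign $\operatorname{Sgn}$ has $\operatorname{Sgn}0=[-1,1]$. By convention, $1/0=\infty$.

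## II. Preliminaries and Problem Formulation

### A. Preliminaries

Let $a_{ij}\ge0$ be the edge weights and $b_{i0}\ge0$ the pinning gains of $N$ followers.

**Assumption 1 (Graph connectivity).** Every follower receives information from the leader along a directed path.

Define
$$
P_{ij}=\frac{a_{ij}}{b_{i0}+\sum_k a_{ik}},\qquad M=I-P,\qquad G=M^{-1}=\sum_{k\ge0}P^k .
$$
The series converges by Assumption 1, and $\|M\|\le2$. Put $h_i=(G\mathbf 1)_i$ and $h=\max_ih_i=\|G\|\ge1$. Thus $h$ is the largest mean time that the random walk $P$ takes to reach the leader. On a directed tree rooted at the leader, $h$ is the depth. The *chain* is the tree in which follower $i$ listens only to agent $i-1$, the leader being agent $0$.

### B. Problem Formulation

Let $p_i\in\mathbb R$ be the position error of follower $i$ relative to its slot in the formation. The dynamics and the local coordination errors are
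$$
\ddot p_i=u_i+w_i,\qquad |u_i|\le\bar u,\quad |w_i|\le\bar w<\bar u,\qquad \chi=Mp. \tag{1}
$$
The measurable attack $w_i$ enters after saturation. This is the double-integrator case of [1], with each coordination error divided by the weighted in-degree. It satisfies the local Markov assumption of [1] exactly.

Let $\mu=\bar u-\bar w$. The initial errors satisfy $\|p(0)\|\le R$ and $\|\dot p(0)\|\le\sqrt{\mu R}$. From now on, length is measured in units of $R$ and time in units of $\sqrt{R/\mu}$. With $\rho=\bar w/\mu$, the constraints become
$$
|u_i|\le U:=\rho+1,\qquad |w_i|\le\rho,\qquad \|p(0)\|,\ \|\dot p(0)\|\le1. \tag{2}
$$

**Definition 1 (Damped policy).** Let $0<r\le1$. A policy $u_i=\phi_i(\chi_i,\dot\chi_i)$ is *$r$-damped* if $\phi_i:\mathbb R^2\to[-U,U]$ is continuous and

- $\phi_i(0,0)=0$, and $\phi_i(x,0)\le0$ for $x\in[0,r]$;
- $\phi_i(x,v)$ is nonincreasing in $v$ on $[0,r]\times[-r,r]$.

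**Definition 2 (Relay policy).** A *relay policy* is $u_i\in-U\operatorname{Sgn}(\dot\chi_i+\psi_i(\chi_i))$, where $\psi_i$ is continuous and nondecreasing and $x\psi_i(x)>0$ for $x\ne0$.

Solutions are absolutely continuous in $(p,\dot p)$ and satisfy (1) almost everywhere. They exist for all time [11], but need not be unique.

**Definition 3 (Deadline).** Let $0\le\varepsilon\le1/2$. The policies *meet* $(T,\varepsilon)$ if every solution allowed by (2) satisfies $\|p(t)\|,\|\dot p(t)\|\le\varepsilon$ for all $t\ge T$.

Restricting to attacks of finite energy, as in [1], does not change this definition, because an attack can stop once a violation has occurred. Every deadline satisfies
$$
T\ge2. \tag{3}
$$
Indeed, $p_1(0)=\dot p_1(0)=1$ and $w_1=\rho$ give $p_1(t)\ge1+t-t^2/2$.

**Remark 1 (Critic policies).** With fixed weights, the policy of [1] is $-U\tanh(c_i\,\partial_v\hat V_i)$ with $c_i>0$. It is $r$-damped if the $C^1$ critic $\hat V_i(x,v)$ is convex in $v$ on $[0,r]\times[-r,r]$ and $\partial_v\hat V_i(x,0)\ge0$ on $[0,r]$, with equality at $0$. Definition 1 imposes no gain bound, no monotonicity in $x$, and no shape outside this box.

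## III. Saturation-Induced Deadline Lower Bounds

This section concerns the chain with $N\ge2$, so $\chi_i=p_i-p_{i-1}$ with $p_0=0$. A solution for the first $i$ followers extends to the whole chain. Also, followers $1,\dots,i-1$ can be left at rest at the origin, in which case follower $i$ is called *isolated*.

**Assumption 2 (Policy class and attack level).** One of the following holds.

- **(A)** All policies are $r$-damped and $\rho>1/2$, that is, $\bar w>\bar u/3$. Set $s=\min\{1,2\rho-1\}$.
- **(B)** All policies are relay policies and $\rho>0$. Set $s=\min\{1,2\rho\}$ and $r=1$.

The policies may depend on $i$, $N$, $T$ and $\varepsilon$. Define
$$
K=\frac5s,\qquad \delta_0=\frac{rs^3}{150},\qquad\text{so that}\quad K^2\delta_0\le\frac s6,\quad K\delta_0=\frac{rs^2}{30}. \tag{4}
$$

### A. Motions Available to the Attacker

Let $\mathcal A_i(x,v)$ be the set of accelerations $u_i+w_i$ that are possible when $(\chi_i,\dot\chi_i)=(x,v)$.

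**Lemma 1 (Common acceleration range).** Under Assumption 2, suppose that $(T,\varepsilon)$ is met with $\varepsilon<\delta_0$. Then there are offsets $o_i\ge0$ with $\sum_io_i\le\varepsilon$ such that
$$
[-1-s,-1]\subset\mathcal A_i(x,v)\qquad\text{for }(x,v)\in[o_i,r]\times[0,r]. \tag{5}
$$
In case (A), moreover,
$$
\phi_i(x,0)<-\rho\qquad\text{for }\varepsilon<x\le r. \tag{6}
$$
In case (B), (5) holds with $o_i=0$ whether or not a deadline is met.

*Proof.* In case (B), the input $u_i=-U$ is allowed whenever $x,v\ge0$. It gives all accelerations in $[-1-2\rho,-1]$.

In case (A), let $o_i$ be the largest $x\in[0,r]$ with $\phi_i(x,0)\ge-\rho$. The attack can cancel $\phi_i(o_i,0)\in[-\rho,0]$, so the isolated follower can be held at $o_i$ forever. Hence $o_i\le\varepsilon<r$. This proves (6) and gives $\phi_i(o_i,0)=-\rho$.

Let $O_i=o_1+\dots+o_i$, and suppose $O_{i-1}\le\varepsilon$. Then $O_i\le1$, so the rest configuration $p_j=O_j$, $j\le i$, is an allowed initial state. The attack can hold it forever, so $O_i\le\varepsilon$. By induction, $O_N\le\varepsilon$.

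Finally, monotonicity in $v$ gives $\phi_i\in[-U,-\rho]$ on the box in (5). Thus $\mathcal A_i\supset[-2\rho,-1]$ there. ∎

The next definition describes how a follower gains speed on a predecessor whose acceleration is $-1$.

**Definition 4 (Sprint).** A *$\delta$-sprint* of follower $i$ is a $C^2$ function $\zeta:[0,\tau]\to[\delta,d]$ such that
$$
\zeta(0)=d,\quad \dot\zeta(0)=0,\quad \dot\zeta(\tau)=-\eta,\quad -\eta\le\dot\zeta\le0,\quad \ddot\zeta-1\in\mathcal A_i(\zeta,\dot\zeta),
$$
where the parameters satisfy
$$
d\le\frac{\sqrt s\,\eta}{2},\qquad \eta\le\frac r2,\qquad \tau+\frac\eta2\le\frac14. \tag{7}
$$

**Lemma 2 (Fast followers can sprint).** Under Assumption 2, suppose that $(T,\varepsilon)$ is met, that $\varepsilon<\delta<\delta_0$, and that $T<K^{-1}\ln(\delta_0/\delta)$. Then every follower has a $\delta$-sprint.

In case (B), follower $i$ has a $\delta$-sprint as soon as $\psi_i(a)\ge Ka$ for some $a\in[\delta,\delta_0]$, whether or not a deadline is met.

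*Proof.* For $a\in[\delta,\delta_0]$, put
$$
\eta_0=\frac{Ka}{2},\qquad \eta=\sqrt s\,\eta_0,\qquad b=a+\frac32\eta_0^2 .
$$
By (4), $b\le17a/16\le5a/4=\sqrt s\,\eta/2$ and $\eta\le rs^2/60$. Therefore (7) holds whenever $d\le b$ and $\tau\le2\eta/s$.

*Step 1: a fast scale.* Let $z$ be a motion of the isolated follower $i$ from $(\delta_0,0)$ under $w_i=\rho$. It reaches $\delta$ before time $T$. Until then, $\dot z<0$ for $t>0$, because $\ddot z<0$ near each point $(x,0)$ with $\delta\le x\le\delta_0$. This follows from (6) in case (A) and from Definition 2 in case (B).

If $\dot z>-Kz$ held throughout, reaching $\delta$ would take time at least $K^{-1}\ln(\delta_0/\delta)$. Hence there is a first time $t_*$ with $\dot z=-Kz$, and $a:=z(t_*)\in[\delta,\delta_0)$.

*Step 2: case (B).* Suppose $\psi_i(a)<Ka$. Then $u_i=U$ just before $t_*$, where
$$
\frac{d}{dt}(\dot z+Kz)\ge1-K^2\delta_0>0 .
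$$
This is impossible at the first zero of a positive function. So $\psi_i(a)\ge Ka\ge\eta$.

For any $a\in[\delta,\delta_0]$ with this property, take
$$
d=a+\frac{\eta^2}{2s}\le b,\qquad \tau=\frac\eta s,\qquad \zeta(t)=d-\frac{st^2}{2}.
$$
On $[0,\tau]$ one has $\zeta\ge a$ and $\dot\zeta+\psi_i(\zeta)\ge0$. Thus $u_i=-U$ is allowed, and $\ddot\zeta-1=-1-s\in\mathcal A_i(\zeta,\dot\zeta)$.

*Step 3: case (A).* For $x\in[a,\delta_0]$, let $E(x)$ be the value of $\dot z^2$ when $z=x$ during $[0,t_*]$. Then
$$
E(a)=4\eta_0^2,\qquad E(\delta_0)=0,\qquad E(x)\le K^2x^2,\qquad E'=2\ddot z\ge-2 .
$$
It follows that $b<\delta_0$ and $E\ge\eta_0^2$ on $[a,b]$.

Put $g(x)=\phi_i(x,-\eta_0)+\rho$. Since $\eta_0\le\sqrt E\le r$ on $[a,b]$, monotonicity in $v$ gives $g\le E'/2$ there. Hence
$$
\int_a^bg\,dx\le\frac{K^2}{2}(b^2-a^2)\le\frac s6(b-a).
$$
Let $F(x)=\int_a^x(s/2-g)$, and let $d$ maximize $F$ on $[a,b]$. Then
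$$
F(d)\ge F(b)\ge\frac s3(b-a)=\frac{\eta^2}{2},
$$
and in particular $d>a$.

Let $\zeta$ solve $\ddot\zeta=\phi_i(\zeta,\dot\zeta)+\rho-s$ from $(d,0)$. Since $s\le2\rho-1$, one has $|\rho-s-1|\le\rho$, so $\ddot\zeta-1\in\mathcal A_i(\zeta,\dot\zeta)$. Stop the solution when $\dot\zeta=-\eta$ or $\zeta=a$. Until then, (6) gives $\dot\zeta<0$ for $t>0$, and monotonicity gives $\ddot\zeta\le g(\zeta)-s$. Therefore
$$
\frac{\dot\zeta^2}{2}\ge\int_\zeta^d(s-g)\,dx=\frac s2(d-\zeta)+F(d)-F(\zeta). \tag{8}
$$
At $\zeta=a$ the right side would exceed $\eta^2/2$, so $a$ is not reached.

By (8) and the choice of $d$, $\dot\zeta^2\ge s(d-\zeta)$. This gives $\sqrt{d-\zeta}\ge\sqrt s\,t/2$, and then $|\dot\zeta|\ge st/2$. Hence $\dot\zeta$ reaches $-\eta$ at a time $\tau\le2\eta/s$. ∎

### B. Propagation Along the Chain

In the next construction the odd followers sprint, and each even follower hides that sprint from the rest of the chain.

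**Lemma 3 (Accumulation of delays).** Under Assumption 2, let $0<\delta<\delta_0$ and $n=\lfloor N/2\rfloor$. Suppose that (5) holds with $\sum_io_i\le\delta$. Suppose also that, for $k=1,\dots,n$, follower $2k-1$ has a $\delta$-sprint $\zeta_k$ with parameters $(d_k,\eta_k,\tau_k)$. Then some solution allowed by (2) satisfies
$$
\dot p_{2n}(t_n)=-t_n,\qquad p_{2n}(t_n)\le1+t_n-\frac{t_n^2}{2},\qquad\text{where } t_n=\frac12\sum_{k=1}^n\eta_k\ge n\delta .
$$

*Proof.* *Step 1: schedule.* Put $O_i=\sum_{j\le i}o_j$ and
$$
t_k=\frac12\sum_{j\le k}\eta_j,\qquad t_k'=t_{k-1}-\tau_k,\qquad D_k=\sum_{j\le k}(d_j-o_{2j-1}).
$$
The sequence $D_k$ is nondecreasing. By (7),
$$
D_k\le\sqrt s\,t_k,\qquad t_k'\ge t_k-\tfrac14,\qquad t_k\ge k\delta .
$$

For $t\ge-1/4$ and $D\ge0$, define
$$
q(t,D)=\int_0^1\min\{D,\ \sqrt s\,(t+\tfrac14)+\theta\}\,d\theta .
$$
Its time derivative is
$$
\partial_tq=\sqrt s\,\min\{1,\ (D-\sqrt s\,(t+\tfrac14))_+\}.
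$$
Both $q$ and $\partial_tq$ are nondecreasing and 1-Lipschitz in $D$. Moreover, $\partial_t^2q\in\{0,-s\}$ almost everywhere, and $q(0,D)\le3/4$.

Set $Y_k(t)=-t^2/2+q(t,D_k)$. Then $\ddot Y_k\in[-1-s,-1]$. For $t\ge t_k'$ one has $\sqrt s\,(t+\frac14)\ge D_k$, so
$$
Y_k(t)=-\frac{t^2}{2}+D_k,\qquad Y_{k-1}(t)=-\frac{t^2}{2}+D_{k-1}\qquad(t\ge t_k'). \tag{9}
$$

*Step 2: trajectories.* Negative times serve only to define the state at $t=0$. On $[-1/4,0]$, give the leader the fictitious history $p_0=Y_0=-t^2/2$. It ends at rest at the origin, where the leader stays for $t\ge0$. For $k=1,\dots,n$, prescribe
$$
p_{2k-1}(t)=\begin{cases}Y_k(t)+O_{2k-1},& t\le t_k',\\ p_{2k-2}(t)+\zeta_k(t-t_k'),& t_k'\le t\le t_{k-1},\end{cases}
$$
$$
p_{2k}(t)=Y_k(t)+O_{2k},\qquad t\le t_k .
$$
By (9), the two pieces of $p_{2k-1}$ agree in position and velocity at $t_k'$.

After its prescribed interval, each follower continues under the attack $w_i=-\rho u_i/U$, so that $\ddot p_i=u_i/U\in[-1,1]$. These continuations are chosen in the order $i=1,2,\dots$.

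*Step 3: the prescribed accelerations are available.* Consider first follower $2k-1$. For $t\le t_k'$,
$$
\chi_{2k-1}=o_{2k-1}+q(t,D_k)-q(t,D_{k-1}).
$$
Thus $\chi_{2k-1}\in[o_{2k-1},d_k]$ and $\dot\chi_{2k-1}\in[0,d_k]$. Since $d_k\le r$, (5) applies. On $[t_k',t_{k-1}]$, its predecessor has acceleration $-1$ by (9). Its own acceleration is therefore $\ddot\zeta_k-1$, which is available by Definition 4.

Now consider follower $2k$.

- For $t\le t_k'$, its local state is $(o_{2k},0)$.
- On $[t_k',t_{k-1}]$, (9) gives $\dot\chi_{2k}=-\dot\zeta_k\in[0,\eta_k]$, with final value $\eta_k$.
- On $[t_{k-1},t_k]$, one has $\ddot\chi_{2k}=-1-\ddot p_{2k-1}\in[-2,0]$. This interval has length $\eta_k/2$, so again $\dot\chi_{2k}\in[0,\eta_k]$.

Since $t_k-t_k'\le1/4$, it follows that $o_{2k}\le\chi_{2k}\le o_{2k}+\eta_k/4\le r$. So (5) applies up to time $t_k$.

*Step 4: the initial state is allowed.* At $t=0$, every follower $i\le2n$ is on a prescribed piece, so $\chi_i(0)\ge0$. Hence
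$$
0\le p_i(0)\le p_{2n}(0)\le\tfrac34+\delta<1 .
$$
Each initial velocity is a value of $\partial_tq$ or of some $\dot\zeta_k$, so it lies in $[-1,1]$. If $N$ is odd, start the last follower at rest at the origin.

The conclusion is now (9) with $k=n$ and $t=t_n$. ∎

### C. Deadline Bounds

**Theorem 1 (Logarithmic lower bound).** Let Assumption 2 hold on the chain of $N\ge2$ followers. If $(T,\varepsilon)$ is met, then
$$
T\ \ge\ \frac s5\,\ln\!\left(\frac{rs^3}{150}\,\min\left\{\frac{N}{\ln N},\ \frac1{2\varepsilon}\right\}\right). \tag{10}
$$

*Proof.* Let $\delta=\max\{2\varepsilon,(\ln N)/N\}>\varepsilon$. The claim is $T\ge K^{-1}\ln(\delta_0/\delta)$. Suppose that it fails, so that $\delta<\delta_0$.

Lemmas 1–3 give a solution with $|\dot p_{2n}(t_n)|=t_n\ge n\delta>\varepsilon$. Since $n\ge N/3$, $K\ge5$ and $\delta_0/\delta\le N$,
$$
T>t_n\ge\tfrac13\ln N\ge K^{-1}\ln(\delta_0/\delta).
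$$
This is a contradiction. ∎

**Corollary 1 (Fixed terminal sliding modes).** Let $\rho>0$. Suppose that all followers of the chain use one relay policy, independent of $N$, with $\psi(x)/x\to\infty$ as $x\downarrow0$. Then there is $c>0$ such that, for all large $N$, every deadline is at least $cN$ and some solution has a position error of at least $cN^2$.

*Proof.* Fix $\delta\in(0,\delta_0)$ with $\psi(\delta)\ge K\delta$. The last assertions of Lemmas 1 and 2 supply the hypotheses of Lemma 3, which gives both conclusions because $t_n\ge\lfloor N/2\rfloor\delta$. ∎

This covers the time-optimal switching curve. It also covers every two-power curve $\psi(x)=(\alpha|x|^{\gamma_1}+\beta|x|^{\gamma_2})\operatorname{sgn}x$ with $\alpha,\beta>0$ and $0<\gamma_1<1<\gamma_2$.

Without an attacker, the initial velocities can open the gaps, at a small loss in the bound.

**Proposition 1 (No attack).** Let $\rho=0$, and suppose that relay policies meet $(T,\varepsilon)$ on the chain. If $\Lambda:=\ln\min\{N,1/\varepsilon\}$ exceeds an absolute constant, then
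$$
T\ge\frac{\Lambda}{11\ln\Lambda}.
$$

*Proof.* Put $K_1=5\ln\Lambda$, $\delta=e^{-\Lambda/2}$ and $\delta_1=1/(2K_1^2)$. For large $\Lambda$, $\varepsilon<\delta<\delta_1$.

Suppose first that some follower has $\psi_i(x)<K_1x$ on all of $[\delta,\delta_1]$. Start it in isolation from $(\delta_1,0)$. As in Steps 1 and 2 of Lemma 2, it cannot reach the line $\dot z=-K_1z$ before it reaches $\delta$, because $K_1^2\delta_1<1$. Thus $T\ge K_1^{-1}\ln(\delta_1/\delta)$, which gives the claim for large $\Lambda$.

Otherwise, choose $a_i\in[\delta,\delta_1]$ with $\psi_i(a_i)\ge K_1a_i$ for every $i$. Put $t_i=\frac{K_1}{2}\sum_{j\le i}a_j$. The increments of $t_i$ are at most $1/4$, and $t_N\ge e^{\Lambda/2}>\Lambda$. Hence some $m\le N$ has $\Lambda-2\le t_m\le\Lambda-1$. For $i\le m$, take
$$
\chi_i(0)=\dot\chi_i(0)=c_i:=\frac{2a_i}{1+t_{i-1}}\le\frac5{K_1}\,\frac{t_i-t_{i-1}}{1+t_i}.
$$
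This state is allowed, since $\sum_{i\le m}c_i\le\frac5{K_1}\ln(1+t_m)\le1$.

By induction on $i$, the input $u_i=-1$ on $[0,t_i]$ agrees with the policy. Indeed, $\chi_i=c_i(1+t)$ on $[0,t_{i-1}]$, ending at $2a_i$. On $[t_{i-1},t_i]$ one has $\ddot\chi_i\ge-2$, so
$$
\dot\chi_i>-K_1a_i,\qquad \chi_i\ge2a_i-\tfrac14K_1^2a_i^2\ge a_i .
$$
Thus $\dot\chi_i+\psi_i(\chi_i)>0$ throughout. It follows that $\dot p_m(t_m)\le1-t_m<-1$, and so $T>\Lambda-2$. ∎

## IV. Stability Analysis

### A. A Policy With a Logarithmic Deadline

Now let the graph be any digraph satisfying Assumption 1. The first lemma adapts the standard extremal-agent argument for first-order sign protocols [12] to a dead band. A related disturbance estimate for saturated consensus appears in [13].

**Lemma 4 (Maximum principle).** Let $y:[t_0,t_1]\to\mathbb R^N$ be absolutely continuous, and let $\beta\ge0$. Suppose that, for every $i$ and almost every $t$,
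$$
|(My)_i|>\beta\quad\Longrightarrow\quad \operatorname{sgn}((My)_i)\,\dot y_i\le-\tfrac14 .
$$
Then
$$
\|y(t)\|\le h\beta+\Big(\|y(t_0)\|-\frac{t-t_0}{4}\Big)_+ .
$$

*Proof.* Fix $\beta'>\beta$ and let $Z=\max_i(y_i-\beta'h_i)$. At almost every $t$, $\dot Z=\dot y_i$ for each maximizing index $i$. If $Z>0$, such an index satisfies
$$
(My)_i-\beta'=Z-\sum_jP_{ij}(y_j-\beta'h_j)\ge0 ,
$$
so $\dot Z\le-1/4$. Hence $Z(t)\le(\|y(t_0)\|-(t-t_0)/4)_+$. Apply the same argument to $-y$, and let $\beta'\downarrow\beta$. ∎

The design uses a switching function of the fast terminal type [14]:
$$
\psi(x)=\frac x8+c\,\lceil x\rfloor^{1/2},\qquad \sigma_i=\dot\chi_i+\psi(\chi_i).
$$
The fractional term must be weakened as the network grows, since Corollary 1 rules out a fixed $c>0$ for the relay. With $\omega=\varepsilon/(256h^2)$, consider the two policies
$$
u_i=-U\tanh\!\Big(\frac{\sigma_i}{\omega}\operatorname{artanh}\big(1-\tfrac1{4U}\big)\Big), \tag{11}
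$$
$$
u_i\in-U\operatorname{Sgn}\sigma_i. \tag{12}
$$
Policy (11) is 1-damped, and (12) is a relay policy.

**Theorem 2 (Logarithmic upper bound).** Let Assumption 1 hold, and let $\rho\ge0$ and $0<\varepsilon\le1/2$. Each of (11) and (12) meets $(T,\varepsilon)$ with

- (i) $T=5+8\ln(20/\varepsilon)$, if $c=0$;
- (ii) $T=16+32\ln(72h)$, if $c=1/(100h)$.

In case (ii), policy (12) also meets $(T,0)$.

*Proof.* Both policies ensure
$$
|\sigma_i|>\omega\quad\Longrightarrow\quad\operatorname{sgn}(\sigma_i)\,\ddot p_i\le-\tfrac34 .
$$
For (12) this also holds with $\omega=0$.

*Step 1: uniform bounds.* Let $y=\dot p+p/8$, so that $My=\sigma-c\lceil\chi\rfloor^{1/2}$. As long as $\|p\|\le16$ and $\|\dot p\|\le4$, one has $\|\chi\|\le32$ and
$$
|\sigma_i|>\omega\quad\Longrightarrow\quad\operatorname{sgn}(\sigma_i)\,\dot y_i\le-\tfrac14 . \tag{13}
$$
Lemma 4 then applies with $\beta=\omega+6c$, for which $h\beta\le1/8$. Since $\|y(0)\|\le9/8$, it gives $\|y\|\le5/4$.

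From $\dot p=y-p/8$ it follows that $\|p\|\le10$ and $\|\dot p\|\le5/2$. The provisional bounds are therefore never reached, and all these estimates hold for all time. Lemma 4 also gives
$$
\|y(t)\|\le h\omega+6hc\qquad(t\ge9/2). \tag{14}
$$

*Step 2: case (i).* For $c=0$ and $t\ge9/2$, (14) gives
$$
\|p(t)\|\le10e^{-(t-9/2)/8}+8h\omega,\qquad \|\dot p\|\le h\omega+\|p\|/8 .
$$
Both are at most $\varepsilon$ from the stated time on.

*Step 3: descent through the scales in case (ii).* Put
$$
S=G\sigma=y+cG\lceil\chi\rfloor^{1/2},\qquad X_m=32\cdot4^{-m},\qquad \Psi_m=\psi(X_m),
$$
and note that $\Psi_{m+1}\ge\Psi_m/4$. Consider the statement
$$
\|\chi(t)\|\le X_m,\qquad \|S(t)\|\le\Psi_m/4\qquad\text{for all }t\ge T_m. \tag{15}
$$
It holds for $m=0$ with $T_0=9/2$, by (14) and $\Psi_0\ge4$. It implies
$$
\|\dot\chi\|\le\|MS\|+\Psi_m\le2\Psi_m\qquad(t\ge T_m). \tag{16}
$$

Assume (15) and $\Psi_m\ge32h\omega$. Fix $t\ge T_m+2\Psi_m$. On the window $t'\in[t-2\Psi_m,t]$, freeze the fractional term by setting
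$$
\tilde y(t')=y(t')+cG\lceil\chi(t)\rfloor^{1/2}.
$$
The inequality $|\lceil x\rfloor^{1/2}-\lceil x'\rfloor^{1/2}|\le\sqrt{2|x-x'|}$ and (16) give
$$
\|\lceil\chi(t')\rfloor^{1/2}-\lceil\chi(t)\rfloor^{1/2}\|\le3\Psi_m .
$$
Hence, on this window,
$$
\|M\tilde y-\sigma\|\le3c\Psi_m,\qquad \|\tilde y\|\le\Psi_m/4+3hc\Psi_m\le\Psi_m/2 .
$$
Since $\dot{\tilde y}=\dot y$, (13) lets Lemma 4 apply to $\tilde y$ with $\beta=\omega+3c\Psi_m$. It yields
$$
\|S(t)\|=\|\tilde y(t)\|\le h\omega+\frac{3\Psi_m}{100}\le\frac{\Psi_m}{16}\le\frac{\Psi_{m+1}}4 .
$$

Consequently $\|\sigma\|\le\Psi_{m+1}/2$ after time $T_m+2\Psi_m$. From then on, $\dot\chi_i=\sigma_i-\psi(\chi_i)$ gives
$$
\frac d{dt}|\chi_i|\le-\tfrac12\psi(|\chi_i|)\qquad\text{whenever }|\chi_i|\ge X_{m+1}.
$$
Thus (15) holds for $m+1$ with
$$
T_{m+1}=T_m+2\Psi_m+2\int_{X_{m+1}}^{X_m}\frac{dx}{\psi(x)} .
$$

*Step 4: total time.* One has $\sum_m\Psi_m=16/3+2\sqrt{32}\,c<11/2$ and
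$$
\int_0^{32}\frac{dx}{\psi(x)}=16\ln\Big(1+\frac{\sqrt{32}}{8c}\Big)\le16\ln(72h).
$$
So every $T_m$ is at most $16+32\ln(72h)$.

The induction reaches the first $m$ with $\Psi_m<32h\omega$. For this $m$ and $t\ge T_m$, (15) and (16) give
$$
\|p\|\le hX_m\le8h\Psi_m\le\varepsilon,\qquad \|\dot p\|\le2h\Psi_m\le\varepsilon .
$$
For (12), take $\omega=0$. Then (15) holds for every $m$, which gives exact convergence by the same time. ∎

### B. The Optimal Deadline

**Corollary 2 (Directed trees).** Consider a directed tree of depth $\ell$, and let $0<\varepsilon\le1/2$. Let $T^*$ be the infimum of the deadlines met by $r$-damped policies when $\bar w>\bar u/3$, or by relay policies when $\bar w>0$. In the original time units,
$$
T^*=\Theta\!\left(\sqrt{\frac{R}{\bar u-\bar w}}\ \Big(1+\ln\min\{\ell,\ 1/\varepsilon\}\Big)\right).
$$
The constants depend only on $r$ and $s$. They are absolute when $r=1$ and $\bar w\ge\bar u/2$. For relay policies, the result also holds at $\varepsilon=0$.

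*Proof.* The upper bound is Theorem 2 with $h=\ell$. For the lower bound, a longest branch is a chain that no other follower influences. If $\ell\ge2$, apply Theorem 1 to it and use $\ell/\ln\ell\ge\sqrt\ell$. Bound (3) absorbs the additive constant and covers $\ell=1$. ∎

### C. Discussion

Theorem 1 limits how far the closed-loop result of [1] can be strengthened. Suppose that the deployed critics have fixed weights and induce $r$-damped policies, and that $\bar w>\bar u/3$. On a chain with $N/\ln N>e^{KT_p}/\delta_0$, inequality (10) forces any radius guaranteed at the deadline $T_p$ to satisfy
$$
\varepsilon\ge\tfrac12\delta_0\,e^{-KT_p}.
$$
This holds whatever cost, basis or learning gain produced these critics, even with known dynamics. In contrast, Theorem 2 gives a single follower every accuracy within one fixed deadline. There is no conflict with [1], where the residual radius is not prescribed.

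Theorem 2 uses only the bound on $w_i$. It therefore also covers unknown drift and leader acceleration, provided their sum with the attack stays within $\bar w$.

The lower bounds do not cover damped policies with $\bar w\le\bar u/3$, bidirectional graphs, or controllers with a clock or memory. The last exclusion includes a critic whose weights keep changing during the maneuver. Without attack, a factor $\ln\Lambda$ remains between Proposition 1 and Theorem 2. No constants have been optimized.

## V. Example

The following values come from the construction in closed form. Let $U=2$ and $\rho=1$, so $s=1$. Let every follower of the chain use the standard finite-time law
$$
u_i\in-2\operatorname{Sgn}\big(\dot\chi_i+\lceil\chi_i\rfloor^{1/2}\big).
$$
The function $\zeta(t)=1/24-t^2/2$ on $[0,1/6]$ is a sprint with $\eta=1/6$. Lemma 3 therefore gives $t_n=n/12$ and $D_n=n/24$.

For $N=240$, the last follower has velocity error $-10$ and position error $-45$ at time $10$, although all initial errors are at most $1$. For $N=24{,}000$, no deadline below $1000$ is met. With the same actuators and attack bound, policy (12) with $c=1/(100N)$ converges exactly by time $476$ and keeps every position error within $10$.

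## VI. Conclusion

For damped policies under attacks above one third of the input bound, and for relay policies under any positive attack bound, the shortest formation deadline on a directed tree exceeds the actuator limit by a factor of order $1+\ln\min\{\ell,1/\varepsilon\}$. Faster local convergence lets an attacker accumulate reaction delays along a branch. A switching curve that is nearly linear down to a network-dependent scale attains the optimal order. Damped policies under weak attacks and lower bounds on bidirectional networks remain open.

## References

[1] T. D. Vu and M. Doan, "Predefined-time integral reinforcement learning for saturated unknown nonlinear multi-agent systems under FDI attacks and disturbances," arXiv:2609.14075, 2026.

[2] T. D. Vu and M. Doan, "Fixed-time integral reinforcement learning for saturated nonlinear multi-agent systems under FDI attacks," arXiv:2609.06163, 2026.

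[3] T. D. Vu and M. Doan, "Predefined-time resilient integral reinforcement learning for input-constrained unknown nonlinear systems under FDI attacks and disturbances: A fully data-driven approach," arXiv:2609.11815, 2026.

[4] X. Lu, S. Chen, and J. Lü, "Finite-time tracking for double-integrator multi-agent systems with bounded control input," *IET Control Theory Appl.*, vol. 7, no. 11, 2013.

[5] J. Fu, Q. Wang, and J. Wang, "Robust finite-time consensus tracking for second-order multi-agent systems with input saturation under general directed communication graphs," *Int. J. Control*, vol. 92, 2019.

[6] P. Seiler, A. Pant, and K. Hedrick, "Disturbance propagation in vehicle strings," *IEEE Trans. Autom. Control*, vol. 49, no. 10, 2004.

[7] R. H. Middleton and J. H. Braslavsky, "String instability in classes of linear time invariant formation control with limited communication range," *IEEE Trans. Autom. Control*, vol. 55, no. 7, 2010.

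[8] M. R. Jovanović, J. M. Fowler, B. Bamieh, and R. D'Andrea, "On the peaking phenomenon in the control of vehicular platoons," *Syst. Control Lett.*, vol. 57, no. 7, 2008.

[9] A. Farnam and A. Sarlette, "Towards a comprehensive impossibility result for string stability," arXiv:1804.04858, 2018.

[10] O. F. Abdel Aal, J. Chen, J. Viola, and Y. Chen, "Fundamental limits of prescribed-time regulation: Gain budgets, accuracy frontiers, and arrival costs," arXiv:2610.17484, 2026.

[11] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

[12] J. Cortés, "Finite-time convergent gradient flows with applications to network consensus," *Automatica*, vol. 42, no. 11, 2006.

[13] J. Hansson and E. Tegling, "Compositional design for time-varying and nonlinear coordination," arXiv:2504.07226, 2025.

[14] X. Yu and Z. Man, "Fast terminal sliding-mode control design for nonlinear dynamical systems," *IEEE Trans. Circuits Syst. I*, vol. 49, no. 2, 2002.
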